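\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Learning Radial Flow Networks with a Sample Size Independent of the Flow Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a radial power, gas or water network, the potential difference across each edge is an increasing function of the flow on it. Under independent nodal injections, the operational tree can be learned from nodal potentials without knowing these flow functions. The number of samples used by the known spanning tree algorithm does depend on them, and is unbounded even on three nodes. We ask whether one sample size can serve for all flow functions at once. We show that it can, and determine its order. For $n$ nodes with a common continuous injection distribution, $\Theta(n\log(n/\delta))$ samples are sufficient, and in the worst case necessary, for exact recovery with probability $1-\delta$. The constants are absolute: they do not depend on the tree, on the strictly increasing flow functions, or on the injection distribution, which need not have any moments. Our algorithm uses only comparisons of potential differences and runs in polynomial time. For unequal injections, its guarantee holds with $n$ replaced by an explicit effective size. Even if the common distribution is known, $\Omega(n/\log n)$ samples are necessary, whichever distribution it is. Finally, if flow functions and base loads may change arbitrarily after every second sample, the tree remains learnable and the minimax sample size becomes $\Theta(n^2\log n)$.
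\end{abstract}

\section{Introduction}
Distribution grids, gas pipelines and water mains move a conserved commodity under differences of a nodal potential, such as squared voltage, squared pressure or hydraulic head. Many of them are operated as trees. The tree is needed for control and monitoring, but it changes with switching actions and is often poorly recorded. The function relating flow to potential difference on an edge is usually known even less well. It depends on length, diameter, roughness, valves and compressors, and may differ by orders of magnitude between neighboring edges.

Deka, Backhaus and Chertkov \cite{source} showed that the tree can be learned without these functions. If injections are independent and flow functions are monotonic, the operational tree is the minimum spanning tree for the weights $\phi_{ab}=\Var(\pi_a-\pi_b)$, where $\pi$ is the vector of potentials. This is a statement about exact variances. The amount of data needed to order the variances correctly depends on the flow functions, so a user who does not know them cannot tell in advance how much data to collect.

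We therefore ask: \emph{is there a number of samples that suffices for all monotonic flow functions simultaneously, and how large is it?} The class of flow functions has no lower bound on slopes, no smoothness and no growth condition, so it is not evident that a finite number exists.

\subsection{Prior Work}
The analysis in \cite{source} rests on positive quadrant dependence \cite{lehmann} of nested sums of injections, and finite samples are studied there by simulation. Later work on power grids is surveyed in \cite{tutorial}. The finite-sample guarantees known to us concern linear flow models. Park et al.\ \cite{park} recover a radial grid from $O(n\log n)$ samples of voltages and injections at the leaves, assuming bounded depth, impedances bounded above and below, and sub-Gaussian injections. Rayas et al.\ \cite{rayas} recover a network of degree $d$ from $O(d^2\log n)$ sub-Gaussian potential samples, and from polynomially many under moment bounds. They need an incoherence condition, and their sample size depends on the conditioning of the network and its smallest edge weight. Talkington et al.\ \cite{talkington} bound the error in line parameters from $O(\log n)$ samples of voltages and quantized injections. These results address measurement regimes that we do not, and the logarithmic bounds are smaller than ours where they apply. None gives exact recovery uniformly over the flow functions, even linear ones.

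Rank statistics give guarantees for graphical models under unknown monotonic maps at the \emph{nodes} \cite{liu}. Here the maps act on unknown \emph{edges} and are then summed along paths, so the ranks of the potentials do depend on them. Our test uses isotonic regression, a classical tool for ordered alternatives \cite{rwd} that has also been used to measure monotonic dependence \cite{cao,siburg}.

\subsection{Contribution of This Work}
Let the $n$ non-reference nodes have independent injections with a common atomless distribution $\mu$. We prove the following.
\begin{enumerate}
\item An algorithm that knows neither $\mu$ nor the flow functions recovers every tree with probability $1-\delta$ from $O(n\log(n/\delta))$ samples (Theorem~\ref{thm:main}). The theorem also covers unequal and discrete injections.
\item This order is optimal in the worst case over $\mu$, even for trees of degree three. For every fixed and known $\mu$, including the Gaussian, $\Omega(n/\log n)$ samples are needed (Theorem~\ref{thm:lower}).
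\item If flow functions and base loads stay fixed only for two samples at a time, $\Theta(n^2\log n)$ samples are sufficient and, in the worst case, necessary (Theorems~\ref{thm:drift} and~\ref{thm:driftlower}). For Gaussian injections $O(n\log n)$ still suffice.
\end{enumerate}
The main step is a quantitative form of the dependence used in \cite{source}. Along a path towards the reference node, adding the potential difference of the next edge can only strengthen the quadrant dependence on a flow further upstream. A whole path is thus at least as informative as its lowest edge, and the ranks on a single edge do not depend on its flow function.

Section~\ref{sec:model} gives the model. Section~\ref{sec:trends} proves the dependence properties, and Section~\ref{sec:algo} turns them into an algorithm and extends it to drifting networks. Lower bounds are in Section~\ref{sec:lower} and conclusions in Section~\ref{sec:concl}.

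\section{Flow and Injection Models}
\label{sec:model}
\textbf{Radial Structure}: The network is an unknown tree $\mathcal T$ on $\{0,1,\dots,n\}$, $n\ge2$, rooted at the reference node $0$. The parent of $a\ne0$ is $p(a)$, and $D_a$ is the set of descendants of $a$, including $a$. Every pair of nodes is a permissible edge.

\textbf{Flow Model}: Node $a\neq0$ has injection $P_a$. As in \cite{source}, the flow $f_a$ from $a$ to its parent and the potentials satisfy
\begin{equation}
f_a=\sum_{c\in D_a}P_c,\quad \pi_a-\pi_{p(a)}=g_a(f_a),\quad \pi_0=0.
\label{model}
\end{equation}
A \emph{flow function} $g_a:\R\to\R$ is any strictly increasing function. Examples are $g(x)=\alpha x|x|+\beta$ for gas, power laws for water, and linear functions for grids at a common fixed power factor. We observe $\pi$ exactly, at all nodes.

\textbf{Assumption 1:} The injections $P_1,\dots,P_n$ are independent, and different samples use independent copies of them.

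A prime denotes a quantity in a second, independent sample, and $\xi_a=P_a-P_a'$. Logarithms are natural unless marked, and $\sgn0=0$. A node whose fluctuations are negligible is hard to place, so we need a measure of how evenly the nodes contribute. The following one requires no moments.

\textbf{Definition 1:} The injections are \emph{$K$-balanced} if, for some $\sigma>0$, the numbers $w_a=\E\min(1,\xi_a^2/\sigma^2)$ satisfy
\[
\sum_a w_a\le\frac12,\qquad \min_a w_a\ge\frac1{2K}.
\]

Necessarily $K\ge n$, and any non-constant injections are $K$-balanced for some $K$. For independent symmetric variables $\zeta_c$ we have
\begin{equation}
\E\min\Big(1,\big(\textstyle\sum_c\zeta_c\big)^2\Big)\le\sum_c\E\min(1,\zeta_c^2).
\label{subadd}
\end{equation}
Indeed, the left side is at most $\sum_c\Prob(|\zeta_c|>1)+\E(\sum_c\zeta_c\one\{|\zeta_c|\le1\})^2$, and the cross terms vanish.

\textbf{Identical Customers}: Suppose $N$ customers have i.i.d.\ loads with law $\mu$, and each injection is the total load of a nonempty group of them, the groups being disjoint. Assume that two draws from $\mu$ differ with probability above $1/(2N)$, as they do if $\mu$ is atomless. By continuity some $\sigma$ gives a single customer the weight $1/(2N)$. By Eq.~(\ref{subadd}), the weights of the nodes then sum to at most $1/2$. With one customer per node this gives
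\[
K=n\quad\text{for every atomless }\mu.
\]
For larger groups we get $K=4N$. To see this, let $\zeta$ be the difference variable of one customer and $R$ that of the rest of the group. By symmetry $|\zeta+R|\ge|\zeta|$ with conditional probability at least $1/2$, so $w_a\ge1/(4N)\ge 1/(2K)$.

\textbf{Unequal Injections}: Adding constants to the injections does not change $K$. Multiplying them by factors in $[1/\rho,1]$ multiplies $K$ by at most $\rho^2$. For Gaussian injections take $\sigma^2=4\sum_c\Var P_c$ and $y_a=\Var P_a/\sigma^2$. From $x-x^2/4\le\min(1,x)\le x$ we get $y_a\le w_a\le2y_a$, so
\begin{equation}
K=2\textstyle\sum_c\Var P_c\big/\min_a\Var P_a
\label{gaussK}
\end{equation}
is admissible.

\textbf{Variance Weights}: The spanning tree algorithm has no uniform sample size. Let nodes $1,2$ be children of $0$, with standard Gaussian injections, $g_1(x)=\epsilon x$ and $g_2(x)=x$. The empirical weights satisfy
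\[
\hat\phi_{12}-\hat\phi_{02}=\epsilon^2\,\widehat{\Var}(P_1)-2\epsilon\,\widehat{\Cov}(P_1,P_2).
\]
Fix any number $m\ge2$ of samples and let $\epsilon\to0$. Then $\hat\phi_{01}\to0$, and the difference above is negative with probability tending to $1/2$. The true edge $(02)$ is then the heaviest and is rejected.

\section{Trends in the Order of Potential Differences}
\label{sec:trends}
We begin with the lemma that removes the flow functions. Note that the number $\lambda$ in it does not depend on the functions $h_j$.

\begin{lemma}\label{lem:transfer}
Let $S_1,\dots,S_{k+1}$ be successive partial sums of independent random variables, $k\geq1$. Let $h_1,\dots,h_k$ be strictly increasing and $Y=\sum_{j\le k}h_j(S_j)$. For a nondecreasing $\chi:\R\to[-1,1]$ put
\[
\lambda=\E\big[\,\E[\chi(S_{k+1})\mid S_1]^2\,\big].
\]
Then some nondecreasing $u:\R\to[-1,1]$ satisfies
\[
\E[u(Y)^2]\le\lambda\le\E[\chi(S_{k+1})u(Y)].
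\]
\end{lemma}
\begin{proof}
Let $Y_j=\sum_{l\le j}h_l(S_l)$ and $v_j(x)=\E\chi(x+S_{k+1}-S_j)$. Each $v_j$ is nondecreasing. For $q\in(0,1)$ let $t_j$ be the lower $(1-q)$-quantile of $Y_j$. Let $\alpha_{j,q}(y)$ equal $0$ for $y<t_j$ and $1$ for $y>t_j$. At $t_j$ give it the smallest value in $[0,1]$ for which $A_{j,q}=\alpha_{j,q}(Y_j)$ has mean $q$. For $q\in\{0,1\}$ put $\alpha_{j,q}\equiv q$. We claim that for $2\le j\le k$,
\begin{equation}
\E[A_{j,q}\,\chi(S_{k+1})]\ge\E[A_{j-1,q}\,\chi(S_{k+1})].
\label{step}
\end{equation}

We may take $0<q<1$. Put $\Delta=A_{j,q}-A_{j-1,q}$ and $\tau=t_j-t_{j-1}$. If $\Delta>0$, then $Y_j\ge t_j$ and $Y_{j-1}\le t_{j-1}$, so $h_j(S_j)\ge\tau$. In the same way $\Delta<0$ implies $h_j(S_j)\le\tau$. As $h_j$ is strictly increasing, there is a constant $\kappa$ with $v_j\le\kappa$ on $\{h_j\le\tau\}$ and $v_j\ge\kappa$ on $\{h_j\ge\tau\}$. The variable $\Delta$ has mean zero and is a function of $S_1,\dots,S_j$. Hence
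\[
\E[\Delta\,\chi(S_{k+1})]=\E[\Delta\,(v_j(S_j)-\kappa)]\ge0,
\]
which is Eq.~(\ref{step}).

Now let $V=v_1(S_1)$ and $q(z)=\Prob(V>z)$. The event $\{V>z\}$ has the form $\{Y_1\in I\}$ for an upward closed set $I\subseteq\R$. One of the functions $\one_I$ and $\alpha_{1,q(z)}$ dominates the other, and they have the same mean under the law of $Y_1$. Thus $A_{1,q(z)}=\one\{V>z\}$ almost surely. Define
\[
u(y)=-1+\int_{-1}^1\alpha_{k,q(z)}(y)\,dz.
\]
Since $V=-1+\int_{-1}^1\one\{V>z\}dz$, iterating and integrating Eq.~(\ref{step}) gives
\[
\E[\chi(S_{k+1})u(Y)]\ge\E[\chi(S_{k+1})V]=\E V^2=\lambda.
\]
Finally, $\E u(Y)=\E V$, and with integrals over $[-1,1]^2$,
\begin{align*}
\E(u(Y)+1)^2&=\iint\E[A_{k,q(z)}A_{k,q(z')}]\,dz\,dz'\\
&\le\iint\min(q(z),q(z'))\,dz\,dz'\\
&=\E(V+1)^2.
\end{align*}
Therefore $\E[u(Y)^2]\le\lambda$.
\end{proof}

The next lemma removes the injection distributions. It bounds the effect of one injection on the rank of a sum that contains it.

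\begin{lemma}\label{lem:visible}
Let $\sigma$ and $w_a$ be as in Definition 1, and let $a\in A\subseteq\{1,\dots,n\}$. Put
\[
\psi(z)=\E\sgn\Big(z+\sum_{c\in A\setminus\{a\}}\xi_c\Big),\quad v(x)=\E\psi(x-P_a').
\]
Then $\psi$ is odd, $\psi(z)\ge\frac1{10}\min(1,z/\sigma)$ for $z\ge0$, and $\E[v(P_a)^2]\ge w_a/1600$.
\end{lemma}
The proof is in the appendix. The lemma is an analogue of the Gotsman--Linial bound on the linear part of a threshold function \cite{gl}. For $n$ i.i.d.\ summands it gives order $1/n$, which is best possible \cite{dks}.

We now apply both lemmas to the network. For distinct nodes $r,b,a$ put
\begin{equation}
X=\pi_b-\pi_r,\qquad Y=\pi_a-\pi_b.
\label{XY}
\end{equation}
Let $s=\sgn(X-X')$, replaced by an independent fair sign if $X=X'$. Thus $s$ is uniform on $\{-1,1\}$.

\textbf{Definition 2:} Let $a,b\in D_r$. The triple $(r,b,a)$ is \emph{aligned} if $b$ is a child of $r$ and $a\in D_b$. It is \emph{opposed} if $b\in D_a$, or if $a$ and $b$ descend from different children of $r$.

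Some triples are of neither kind. The algorithm will tolerate any test outcome on those.

\begin{theorem}\label{thm:trend}
Let the injections be $K$-balanced and the flow functions arbitrary. For an aligned triple there are a number $\lambda\ge1/(3200K)$ and a nondecreasing $u:\R\to[-1,1]$ with
\begin{equation}
\E[u(Y)^2]\le\lambda\le\E[s\,u(Y)].
\label{alt}
\end{equation}
For an opposed triple,
\begin{equation}
\E[s\,\one\{Y>y\}]\le0\quad\text{for all }y.
\label{null}
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Case 1} (aligned): Let $a=a_1,\dots,a_{k+1}=b$ be the path from $a$ to $b$. The flows $S_j=f_{a_j}$ have independent increments, and $Y=\sum_{j\le k}g_{a_j}(S_j)$. Since $X=g_b(f_b)$, we have $\E[s\mid P]=\chi(f_b)$ with $\chi(x)=\E\sgn(x-f_b')$. Lemma~\ref{lem:transfer} gives Eq.~(\ref{alt}). Moreover, $\E[\chi(f_b)\mid f_a]=\E[\chi(f_b)\mid (P_c)_{c\in D_a}]$. Jensen's inequality and Lemma~\ref{lem:visible} with $A=D_b$ therefore give
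\[
\lambda\ge\E\big[\E[\chi(f_b)\mid P_a]^2\big]=\E[v(P_a)^2]\ge\frac1{3200K}.
\]

\textbf{Case 2} (opposed): If $b\in D_a$, then $X$ is nondecreasing and $Y$ is nonincreasing in every injection. Otherwise, let $c$ be the child of $r$ with $b\in D_c$. Then $X$ is a nondecreasing function of the injections in $D_c$ alone. Also $Y=(\pi_a-\pi_r)-X$, where the first term is a nondecreasing function of the injections outside $D_c$. After reversing the signs of the latter, $X$ is again nondecreasing and $Y$ nonincreasing in every variable.

Bounded nondecreasing functions of independent variables have nonnegative covariance \cite{epw}. Since $\E[s\mid P]$ is a nondecreasing function of $X$ with mean zero, Eq.~(\ref{null}) follows.
\end{proof}

\section{Structure Learning from Comparisons}
\label{sec:algo}
Split $2m$ samples into $m$ pairs. For a triple $(r,b,a)$, the $i$th pair gives a copy $(s_i,Y_i)$ of $(s,Y)$. The score $u$ in Theorem~\ref{thm:trend} is unknown, so we fit it. Define
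\begin{equation}
Q(r,b,a)=\max_{u}\sum_{i=1}^m\big(2s_iu(Y_i)-u(Y_i)^2\big),
\label{Q}
\end{equation}
where $u$ ranges over all nondecreasing functions. This is the reduction in squared error achieved by isotonic regression of the $s_i$ on the $Y_i$. It depends on the $Y_i$ only through their order. The following lemma, proved in the appendix, shows that fitting $u$ costs only an additive $\log m$.

\begin{lemma}\label{lem:test}
Let $L>0$ and $\theta=4(1+\log m+2L)$. If Eq.~(\ref{null}) holds, then $\Prob(Q>\theta)\le e^{-L}$. If Eq.~(\ref{alt}) holds for a nondecreasing $u:\R\to[-1,1]$ and $m\lambda\ge2\theta+36L$, then $\Prob(Q\le\theta)\le e^{-L}$.
\end{lemma}

\textbf{Algorithm 1:} Set $L=\log(n^3/\delta)$, and say that a triple \emph{passes} if $Q>\theta$. The tree is grown from the reference node. Given a node $r$ and its remaining descendants, one scan finds a child of $r$. A second scan collects the descendants of that child. The algorithm needs neither $K$ nor $\sigma$.

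\begin{algorithm}
\caption{Structure Learning from Comparisons}
\textbf{Input:} $2m$ potential samples, error level $\delta$.\\
\textbf{Output:} The edges reported by \textsc{Grow}$(0,\{1,\dots,n\})$.
\begin{algorithmic}[1]
\Procedure{Grow}{$r,\mathcal W$}
\While{$\mathcal W\neq\emptyset$}
\State $c\gets$ any node of $\mathcal W$
\For{$b\in\mathcal W$}
\State \textbf{if} $b\ne c$ and $(r,b,c)$ passes \textbf{then} $c\gets b$
\EndFor
\State $\mathcal U\gets\{a\in\mathcal W\setminus\{c\}:(r,c,a)\text{ passes}\}$
\State report edge $(cr)$ and call \textsc{Grow}$(c,\mathcal U)$
\State $\mathcal W\gets\mathcal W\setminus(\mathcal U\cup\{c\})$
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$ and
\[
m\ge CK\log(K/\delta).
\]
For every tree, all strictly increasing flow functions and all $K$-balanced injections, Algorithm 1 returns $\mathcal T$ with probability at least $1-\delta$. In particular, $m\ge Cn\log(n/\delta)$ suffices for every common atomless injection law.
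\end{theorem}
\begin{proof}
As $K\ge n\ge2$, a large enough $C$ ensures
\[
m\ge3200K(8+8\log m+52L)=3200K(2\theta+36L).
\]
There are at most $n^3$ triples. By Theorem~\ref{thm:trend} and Lemma~\ref{lem:test}, with probability at least $1-\delta$ every aligned triple passes and no opposed triple does. Assume this event.

Suppose that at the start of an iteration $\mathcal W$ is a union of sets $D_b$ over some children $b$ of $r$. This holds in the first call. Let $c^*$ be the child of $r$ from which the initial candidate $c$ descends. If $c\in D_{c^*}$ and $b\notin D_{c^*}$, the triple $(r,b,c)$ is opposed, so the candidate never leaves $D_{c^*}$. When the scan reaches $b=c^*$, either $c=c^*$ already or $(r,c^*,c)$ is aligned, so the candidate becomes $c^*$. Every later triple $(r,b,c^*)$ is opposed. The scan thus ends with $c=c^*$.

The triple $(r,c^*,a)$ is aligned for $a\in D_{c^*}\setminus\{c^*\}$ and opposed for $a\in\mathcal W\setminus D_{c^*}$. Hence $\mathcal U=D_{c^*}\setminus\{c^*\}$. The reported edge is correct, and the supposition holds for the recursive call and for the next iteration. By induction every node is joined to its parent.
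\end{proof}

\textbf{Algorithm Complexity:} Each reported edge takes at most $2n$ tests. A test needs one sort and one linear-time pass of the pool-adjacent-violators algorithm \cite{rwd}. The total time is $O(n^2m\log m)$, within a factor $\log m$ of the direct computation of all empirical weights $\hat\phi_{ab}$.

\textbf{Extension to Drifting Networks}: Compressor settings, valve positions and base loads change over time. In the \emph{drifting model} the tree is fixed, but the $i$th pair of samples has its own flow functions $g_a^{(i)}$, chosen arbitrarily and independently of the injections. Adding a base load vector to both samples of a pair amounts to translating these functions. The model therefore allows daily load patterns shared by all nodes, provided they are constant within each pair.

Values from different pairs can no longer be compared. We use Kendall's concordance sign \cite{kendall} within each pair instead, and let a triple pass if
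\begin{equation}
\sum_{i=1}^m\sgn(X_i-X_i')\sgn(Y_i-Y_i')>\sqrt{2mL}.
\label{kendall}
\end{equation}

\begin{theorem}\label{thm:drift}
In the drifting model with $K$-balanced injections, Algorithm 1 with test (\ref{kendall}) returns $\mathcal T$ with probability at least $1-\delta$ if $m\ge3200K^2\log(n^3/\delta)$. For Gaussian injections and $K$ as in Eq.~(\ref{gaussK}), $m\ge3200K\log(n^3/\delta)$ suffices.
\end{theorem}
\begin{proof}
Condition on the flow functions and consider one pair. For an opposed triple, apply the argument of Case 2 above to the $2n$ independent variables $(P,-P')$. It shows that the summand in Eq.~(\ref{kendall}) has mean at most zero.

For an aligned triple, take $S_j$ as in Case 1 and $Y_j=\sum_{l\le j}g_{a_l}(S_l)$. Put $Z_j=S_j-S_j'$ and $T_j=\sgn(Y_j-Y_j')$. The summand is $T_k\sgn Z_{k+1}$. The function $\psi_j(z)=\E\sgn(z+Z_{k+1}-Z_j)$ is odd and nondecreasing. Passing from $Y_{j-1}-Y_{j-1}'$ to $Y_j-Y_j'$ adds a term with the sign of $Z_j$, so $(T_j-T_{j-1})\psi_j(Z_j)\ge0$ pointwise. Hence
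\[
\E[(T_j-T_{j-1})\sgn Z_{k+1}]=\E[(T_j-T_{j-1})\psi_j(Z_j)]\ge0.
\]
Sum over $j$ and use $T_1=\sgn Z_1$. Jensen's inequality and Lemma~\ref{lem:visible} give
\[
\E[T_k\sgn Z_{k+1}]\ge\E|\psi_1(Z_1)|\ge\E|\psi(\xi_a)|\ge\gamma,
\]
where $\gamma=\frac1{10}\min_c\E\min(1,|\xi_c|/\sigma)$.

The summands are independent and lie in $[-1,1]$. By Hoeffding's inequality, each aligned or opposed triple is misjudged with probability at most $e^{-L}$ once $m\ge8L/\gamma^2$. The proof of Theorem~\ref{thm:main} then applies. In general $\gamma\ge\min_cw_c/10\ge1/(20K)$. In the Gaussian case $\xi_c/\sigma$ has variance at least $1/K$. Since $\E\min(1,|G|)>1/2$ for a standard Gaussian $G$, we get $\gamma\ge1/(20\sqrt K)$.
\end{proof}

\section{Lower Bounds on the Number of Samples}
\label{sec:lower}
Algorithm 1 discards the numerical values of the potentials. We now show that, up to a constant factor, no method does better in the worst case. The idea is to choose random flow functions that hide those values. Hiding values behind their order is a known device in online selection problems \cite{gst}.

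\textbf{Switching Families}: Fix a tree $\mathcal T_0$ with parent map $p_0$ and a set $\mathcal L$ of its leaves. For each $c\in\mathcal L$ fix a sibling $\bar c\notin\mathcal L$. For $z\in\{0,1\}^{\mathcal L}$, the tree $\mathcal T_z$ is obtained by making $\bar c$ the parent of $c$ whenever $z_c=1$. Given $\epsilon\in(0,1]$, put $\rho_a=\epsilon$ if $a$ is one of the nodes $\bar c$, and $\rho_a=1$ otherwise. In the next two statements $m$ counts single samples, and $f_a^i$ is the flow in sample $i$.

\begin{lemma}\label{lem:mask}
Fix the injection laws, a switching family, $\eta>0$ and a nondecreasing $J:\R\to\{1,\dots,B\}$. Suppose that for each $z$, with probability at least $1-\eta$, no node $a$ has a repeated value among $J(f_a^1),\dots,J(f_a^m)$. Suppose also that an estimator finds $z$ from $m$ potential samples with error probability at most $\delta$, for all $z$ and all flow functions. Then a randomized estimator finds every $z$ from the array $(J(f_a^i))_{a,i}$ with error probability at most $\delta+2\eta$.
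\end{lemma}
\begin{proof}
With independent $U_{a,l}$ uniform on $(0,1)$, take
\[
g_a(x)=\rho_a\big(J(x)+U_{a,J(x)}+\epsilon\arctan x\big).
\]
These functions are strictly increasing. The numbers $(\pi_a-\pi_{p_0(a)})/\rho_a$ are an invertible transform of $\pi$ that does not depend on $z$. In sample $i$ they equal
\[
J(f_a^i)+U_{a,J(f_a^i)}+e_a^i.
\]
Here $e_a^i=\epsilon\arctan f_a^i$, with the extra term $g_{\bar a}(f_{\bar a}^i)$ if $a\in\mathcal L$ and $z_a=1$. In all cases $|e_a^i|\le(B+5)\epsilon$.

Condition on injections for which no value is repeated. The $nm$ variables $U_{a,J(f_a^i)}$ are then independent and uniform. For $a\notin\mathcal L$ the shifts $e_a^i$ are constants. For $a\in\mathcal L$ they are constants once the coordinates outside $\mathcal L$ are given. Shifting a uniform variable on $(0,1)$ by $e$ changes its law by at most $|e|$ in total variation. So deleting all the shifts changes the law of the data by at most $nm(B+5)\epsilon$, which is below $\eta$ for small $\epsilon$.

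The new estimator adds independent uniform variables to the array, converts the result to potentials, and runs the given estimator.
\end{proof}

For atomless injections, the jumps of these flow functions can be smoothed on a set of arbitrarily small probability. The next theorem therefore also holds within the class of smooth flow functions.

\begin{theorem}\label{thm:lower}
The following hold even for estimators that know the injection laws.
\begin{enumerate}
\item Let $N\ge n\ge6$, $0<\delta\le1/10$ and
\[
m<\frac N4\log\frac{\lfloor n/6\rfloor}{6\delta}.
\]
There are injections formed from $N$ identical customers, whose load law has a density, such that every estimator errs with probability above $\delta$ for some tree of degree at most three and some flow functions.
\item Let the injections be i.i.d.\ with any atomless law $\mu$. An estimator that errs with probability at most $1/2$ for all trees and flow functions needs $m\ge(n-3)/\log_2(4n^4)$.
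\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part 1}: Let $k=\lfloor n/6\rfloor$. Let $\mathcal T_0$ be a path $0,b_1,\dots,b_{n-k}$ with a leaf $c_j$ attached to $b_{2j-1}$ for each $j\le k$. Take $\mathcal L=\{c_1,\dots,c_k\}$ and $\bar c_j=b_{2j}$. All trees $\mathcal T_z$ have degree at most three. Give $N-n+1$ customers to $b_{n-k}$ and one to every other node. The \emph{tail} $\{b_l:l>2k\}$ has $R=N-3k\ge N/2$ customers.

Each load is $e^{\beta V}$, with $V$ uniform on $(0,1)$ and $\beta$ to be chosen. Let $M_a^i$ be the largest $V$ among the customers in $D_a$ in sample $i$.

We first bound the error of any estimator that sees only $(M_a^i)_{a,i}$, with $z$ uniform. Call $c_j$ \emph{silent} if in every sample its $V$ is below the largest $V$ in the tail. Switching $c_j$ changes no descendant set except $D_{b_{2j}}$, which contains the tail. Switching a silent leaf therefore leaves the array unchanged, and the error probability is at least $\frac12\Prob(\text{some leaf is silent})$.

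Given the tail, the leaves are silent independently, each with probability $q$ equal to the product of the $m$ tail maxima. Since $\E[-\log q]=m/R$, Markov's inequality gives $q\ge e^{-2m/R}$ with probability at least $1/2$. Put $x=ke^{-2m/R}$. The hypothesis on $m$ gives $x>6\delta$, so the error probability is at least
\[
\tfrac14(1-e^{-x})>\tfrac14(1-e^{-6\delta})\ge\delta.
\]

Choose $\eta>0$ with $\delta+3\eta<\frac14(1-e^{-x})$. Let $J(y)=\lceil B\beta^{-1}\log\max(y,1)\rceil$, clipped to $\{1,\dots,B\}$. Note that
\[
M_a^i\le\beta^{-1}\log f_a^i\le M_a^i+\beta^{-1}\log N.
\]
Take $B$ large and then $\beta$ large. For every $z$, with probability at least $1-\eta$, the values $\lceil BM_a^i\rceil$ are then distinct in $i$ for each $a$, and all of them equal $J(f_a^i)$. By Lemma~\ref{lem:mask}, an estimator with error at most $\delta$ would yield one based on $(M_a^i)$ with error at most $\delta+3\eta$. This is a contradiction.

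\textbf{Part 2}: Let $\mathcal T_0$ be the star centered at $0$, with $\mathcal L=\{2,\dots,n\}$ and $\bar c=1$ for all $c$. Let $J$ index $B=4n^2m^2$ intervals of equal mass under the atomless law $\frac1n\sum_{l=1}^n\mu^{*l}$. Any flow falls in any one interval with probability at most $n/B$. A repeated value thus has probability at most $n\binom m2n/B\le1/8$. Lemma~\ref{lem:mask} gives an estimator that finds $z$ from the array with probability at least $1/4$.

Only the $m$ entries $J(f_1^i)$ depend on $z$. For fixed injections and fixed randomness of the estimator, it can therefore be correct for at most $B^m$ of the $2^{n-1}$ values of $z$. Hence $B^m\ge2^{n-3}$. This gives the claim when $m\le n$, and otherwise the claim is trivial.
\end{proof}

With $N=n$, Part 1 and Theorem~\ref{thm:main} show that the minimax sample size for identically distributed atomless injections is $\Theta(n\log(n/\delta))$. With $N>n$ they show that the linear dependence on $K$ cannot be improved. We next show that the additional factor $n$ in the drifting model is also unavoidable.

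\begin{theorem}\label{thm:driftlower}
Let $n\ge18$ and $m\le\frac14(n-1)^2\log(n-1)$. There is a common injection law with a density for which every estimator, given $m$ pairs in the drifting model, errs with probability above $1/2$ for some tree and some affine flow functions.
\end{theorem}
\begin{proof}
Use the star family of Part 2, with $z$ equal to one except at a single, uniformly chosen leaf $j$. Let the injections be $e^{\beta V}$ as in Part 1. Independently for each node and each pair, take
\[
g_a(x)=\rho_a(U_a+e^{\Lambda_a}x),
\]
with $\Lambda_a$ uniform on $[0,B_1]$ and $U_a$ uniform on $[0,B_2]$.

Condition on the injections of a pair. Almost surely $f_a\ne f_a'$ for all $a$. The vector $H_a=(g_a(f_a),g_a(f_a'))/\rho_a$ then has a density on $\R^2$, and it is in one-to-one correspondence with
\[
\big(\sgn(f_a-f_a'),\ \Lambda_a+\log|f_a-f_a'|,\ U_a+e^{\Lambda_a}f_a'\big).
\]
In total variation, the law of the last two entries is within $\big|\log|f_a-f_a'|\big|/B_1+e^{B_1}|f_a'|/B_2$ of the law of $(\Lambda_a,U_a)$. The data consist of $H_1$ and of $H_c+z_c\epsilon H_1$ for $c\in\mathcal L$. As $\epsilon\to0$, their law tends in total variation to that of $(H_a)_a$, because translation is continuous in $L^1$.

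For any $\beta$, choose $B_1$ large, then $B_2$ large, then $\epsilon$ small. By dominated convergence, all the data can be simulated from the signs $\sgn(f_a-f_a')$ up to an arbitrarily small total variation error. It therefore suffices to show that, in the limit $\beta\to\infty$, the least error probability achievable from these signs is strictly above $1/2$.

The signs in one pair are $e_c=\sgn\xi_c$ for $c\in\mathcal L$, and $y=\sgn(f_1-f_1')$. In the limit $y=\sgn\xi_{c^*}$, where $c^*$ maximizes $\max(V_c,V_c')$ over the $n-1$ nodes of $D_1$. This node is uniform on $D_1$ and independent of all the $\sgn\xi_c$. Put $t=\frac1n\sum_{c\in\mathcal L}e_c$, so that $|t|<1$. Then
\[
\E[y\mid (e_c)_{c\in\mathcal L}]=\frac{nt-e_j}{n-1}=t+\frac{t-e_j}{n-1}.
\]
Compare with the law, independent of $j$, in which this conditional mean is $t$. The conditional relative entropy is at most the $\chi^2$-divergence, which is
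\[
\frac{(t-e_j)^2}{(n-1)^2(1-t^2)}.
\]
The average of $(t-e_j)^2$ over $j\in\mathcal L$ is $1+t^2-\frac{2n}{n-1}t^2\le1-t^2$. So the mutual information between $j$ and the signs of $m$ pairs is at most $m/(n-1)^2$. By Fano's inequality the error probability is at least
\[
1-\frac{m/(n-1)^2+\log2}{\log(n-1)}\ge\frac34-\frac{\log2}{\log17}>\frac12.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec:concl}
Monotonicity of the flow functions was known to make a radial network identifiable from its potentials. We have shown that it also bounds the amount of data required. For identically distributed atomless injections the minimax sample size is $\Theta(n\log n)$ with fixed flow functions and $\Theta(n^2\log n)$ with drifting ones. Both rates are attained by comparing potential differences.

The results concern orders of growth. Our constants are large and not optimized, and we report no simulations. Exact measurements are essential to the uniformity, since under additive noise of a fixed size all potentials can be hidden by scaling the flow functions down. Two questions remain open. For a fixed injection law such as the Gaussian, our bounds leave the range between $n/\log n$ and $n\log n$. For that law and trees of bounded degree, fewer samples may suffice, since Part 2 of Theorem~\ref{thm:lower} uses large degrees and Part 1 uses very widely spread loads.

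\appendix
\textbf{Proof of Lemma \ref{lem:visible}}: Rescale so that $\sigma=1$. Let $F=\sum_{c\in A\setminus\{a\}}P_c$ and $R=F-F'$. As $R$ is symmetric, $\psi$ is odd and nondecreasing, and $\psi(z)\ge\Prob(|R|<z)$ for $z>0$. By Eq.~(\ref{subadd}), $\Prob(|R|<1)\ge1/2$.

We pass to smaller scales by a standard argument for differences of i.i.d.\ variables; see \cite{ay} for sharp constants. For $0<z\le1$ put $q_i=\Prob(iz\le F<(i+1)z)$ and $l=\lceil1/z\rceil$. Then
\[
\frac12\le\sum_{|i-j|\le l}q_iq_j\le(2l+1)\sum_iq_i^2\le\frac5z\,\Prob(|R|<z).
\]
Together with monotonicity, this proves the bound on $\psi$.

Let $\nu$ be a median of $P_a$. Let $T$ and $T'$ be $P_a-\nu$ and $P_a'-\nu$, each clipped to $[-\frac12,\frac12]$. The difference $T-T'$ is zero or has the sign of $\xi_a$, and $|T-T'|\le\min(1,|\xi_a|)$. Exchanging $P_a$ and $P_a'$ shows that $\E v(P_a)=0$ and
\begin{align*}
\E[v(P_a)T]&=\tfrac12\E[\psi(\xi_a)(T-T')]\\
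&\ge\tfrac1{20}\E(T-T')^2=\tfrac1{10}\Var T.
\end{align*}
By the Cauchy--Schwarz inequality, $\E[v(P_a)^2]\ge\Var T/100$.

Next, $\min(1,|\xi_a|)\le2\max(|T|,|T'|)$, so $w_a\le8\,\E T^2$. Zero is a median of $T$, and a mean is within one standard deviation of any median. Thus $\E T^2\le2\Var T$, which gives $\Var T\ge w_a/16$ and completes the proof. \hfill$\square$

\textbf{Proof of Lemma \ref{lem:test}}: Assume Eq.~(\ref{null}). Let $q_+$ and $q_-$ be the quantile functions of $Y$ given $s=1$ and $s=-1$. As $s$ is uniform, Eq.~(\ref{null}) says that $q_+\le q_-$. Realize the data as $Y_i=q_{s_i}(U_i)$, with i.i.d.\ uniform $U_i$ independent of the signs, and relabel so that $U_1<\dots<U_m$. The vector $\mathbf s=(s_i)$ is still uniform on $\{-1,1\}^m$, and
\begin{equation}
i<j,\ Y_i>Y_j\quad\Longrightarrow\quad s_i=-1,\ s_j=1.
\label{inv}
\end{equation}

For a nondecreasing $u$, put $x_i=u(Y_i)$ and let $x^*$ be the nondecreasing rearrangement of $x$. For each level $z$, the sets $I=\{i:x_i>z\}$ and $I^*=\{i:x_i^*>z\}$ have equal size. Any $i\in I\setminus I^*$ and $j\in I^*\setminus I$ satisfy the premise of Eq.~(\ref{inv}), so $\sum_Is_i\le\sum_{I^*}s_i$. Integrating the difference over $z$ gives $\langle\mathbf s,x\rangle\le\langle\mathbf s,x^*\rangle$. Let $\Pi$ be the projection onto the cone $\mathcal C=\{x:x_1\le\dots\le x_m\}$. We obtain
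\[
Q\le\max_{x\in\mathcal C}\big(2\langle\mathbf s,x\rangle-\|x\|^2\big)=\|\Pi\mathbf s\|^2.
\]

The function $\|\Pi y\|=\max\{\langle y,x\rangle:x\in\mathcal C,\|x\|\le1\}$ is convex, positively homogeneous and $1$-Lipschitz. We use two known facts about a standard Gaussian vector $G\in\R^m$. First, $\E\|\Pi G\|^2=h$, where $h=\sum_{i\le m}1/i\le1+\log m$ \cite{almt}. Second, $\E e^{t(\Phi(G)-\E\Phi(G))}\le e^{t^2/2}$ for every $1$-Lipschitz $\Phi$ \cite{blm}.

Couple $G$ to $\mathbf s$ by $\sgn G_i=s_i$. Then $\E[G\mid\mathbf s]=\kappa\mathbf s$, where $\kappa=\E|G_1|>1/\sqrt2$. For $t>0$, Jensen's inequality gives
\[
\E e^{t\kappa\|\Pi\mathbf s\|}\le\E e^{t\|\Pi G\|}\le e^{t\sqrt h+t^2/2}.
\]
Take $t=\sqrt{2L}$. With probability at least $1-e^{-L}$,
\[
Q\le2\big(\sqrt h+\sqrt{2L}\big)^2\le4(h+2L)\le\theta.
\]

Now assume Eq.~(\ref{alt}) and put $Z=2s\,u(Y)-u(Y)^2$. Then $\E Z\ge\lambda$ and $|Z|\le3|u(Y)|\le3$, so $\E Z^2\le9\lambda$. From $e^{-x}\le1-x+x^2$ for $|x|\le1$ we get
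\[
\E e^{-Z/18}\le1-\frac\lambda{18}+\frac{9\lambda}{324}\le e^{-\lambda/36}.
\]
Since $Q$ is at least a sum of $m$ independent copies of $Z$, Markov's inequality gives $\Prob(Q\le\theta)\le e^{\theta/18-m\lambda/36}\le e^{-L}$. \hfill$\square$

\end{document}
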